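# EFFICIENT TRANSIENT SIMULATION OF OPEN JACKSON NETWORKS

Claude

*Autonomous unpublished manuscript*

We show how the product form of an open single-server Jackson network can be used to sample its transient distribution without simulating the intervening events. The state at time $t$ is generated to within $\epsilon$ in total variation. The number of real-number operations is polynomial in the number of stations, in a parameter $\kappa$, and in the *logarithms* of $t$, the initial backlog, and $1/\epsilon$. Here $\kappa$ bounds the arrival and service rates, relative to the slowest service rate, and the mean number of visits that a customer pays to a station. The bound holds uniformly over stable, critical, and overloaded networks.

## 1. INTRODUCTION

By Jackson's theorem [16], the steady state of a stable Markovian network of $d$ single-server queues can be sampled by drawing $d$ geometric variables. The state at a finite time is much less accessible. Transient product forms are essentially confined to infinite-server networks (Boucherie and Taylor [5]), and explicit formulas are available for special topologies such as queues in series (Dieker and Warren [10]). The general method is to simulate every event.

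Glynn and Wong [14] asked how a known steady state can reduce the cost of a transient simulation, with product-form networks as their first example. Their estimator runs the process alongside a stationary copy and stops when the two meet. This helps when the horizon exceeds the coupling time. That time is of order $(1-\rho)^{-2}$ already for one queue at load $\rho$, and it grows with the initial backlog. For an unstable network there is no stationary copy.

In this paper, we show that for open Jackson networks the product form gives an exponential saving even far from equilibrium. Theorem 1 samples the state at time $t$, to total variation error $\epsilon$, at a cost polynomial in $d$, in the rate and routing parameter $\kappa$, and in the logarithms of $t$, the backlog, and $1/\epsilon$. We know of no earlier bound of this kind. The degree of the polynomial is large, so the result concerns computational complexity and is not yet a practical method.

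Brownian approximations (see Chen and Yao [8]) have an error fixed by the model, and do not give the distribution on the lattice. The algorithms of Blanchet and Chen [3] and Blanchet et al. [4] address steady states. Closest in aim are the batching methods of Berenbrink et al. [2] and Petrack and Doty [20] for population protocols and reaction networks. These are exact, and they save a factor of up to about the square root of the population.

Section 2 states the theorem and describes the method. We carry a state that is conditionally in equilibrium on a known set, and enlarge that set as time passes. This device comes from strong stationary duality (Diaconis and Fill [9]) and the randomness recycler (Fill and Huber [12]). Section 3 collects standard estimates. Section 4 enlarges the set through a coupling by change of measure (compare Arnaudon, Thalmaier, and Wang [1]).

Sections 5 and 6 contain the main step. We simulate a much smaller Jackson network and remove its error by acceptance–rejection. The combination of time reversal, monotonicity, and rejection goes back to Fill [11]. We also use routing stacks to avoid moving customers individually, as Friedrich and Levine [13] do for growth models, and we generate inputs on demand, as in Goldreich, Goldwasser, and Nussboim [15]. Section 7 treats arbitrary loads and initial states.

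## 2. THE BASIC IDEA

Let $X=\{X(t):t\ge0\}$ be the queue-length process of an open network of $d$ single-server stations. Station $i$ has Poisson external arrivals at rate $\lambda_i$ and exponential services at rate $\mu_i$. The routing matrix is $\mathbf p=(p_{ij})$. We take $p_{ii}=0$, since immediate feedback can be absorbed into the service rate. Our assumptions are as follows.

**A1.** $1\le\mu_i\le\kappa$ and $0\le\lambda_i\le\kappa$ for all $i$.

**A2.** The entries of $\sum_{n\ge0}\mathbf p^n$ are at most $\kappa$.

After a choice of time unit, every such network satisfies these for some $\kappa$.

An *operation* is an arithmetic operation or comparison of reals, an exponential or logarithm, a uniform variate, or an evaluation of a Poisson or binomial distribution function. Integer parts and quantiles are found by bisection. We write $|\cdot|$ for the $\ell^1$ norm.

**Theorem 1.** *There are an algorithm and an absolute constant $c$ with the following property. Given a network satisfying A1 and A2, a state $x\in\mathbb Z_+^d$, a time $t\ge0$, and $\epsilon\in(0,1)$, the algorithm uses at most*
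$$\Big(d+\kappa+\log\frac{2+t+|x|}{\epsilon}\Big)^{c}$$
*operations. The law of its output is within $\epsilon$ in total variation of $P(X(t)\in\cdot\mid X(0)=x)$.*

*Example 1:* Consider the performance measure $\alpha=\int Ef(X(s))\,G(ds)$ of [14], with $f$ bounded and $G$ a finite measure on $[0,t]$. Draw $s$ from the normalized measure $G$ and apply Theorem 1. This gives a replicate with bias at most $2\epsilon\,G[0,t]\sup|f|$. No continuity of $f$ is needed.

*Example 2:* Suppose that station $i$ has load $1-2^{-i}$, that $\kappa\le d^2$, and that $t=4^d$. The network has $d$ different relaxation times, and direct simulation requires exponentially many events. Theorem 1 achieves error $2^{-d}$ in $d^{O(1)}$ operations.

**Relaxed networks.** Split the stations into sets $F$ and $B$, where $B$ will contain stations too full to empty during the period considered. Represent the outside as node $0$, with $\mu_0p_{0j}=\lambda_j$, $p_{i0}=1-\sum_{j\ge1}p_{ij}$, and $e_0=0$. Call the nodes of $B\cup\{0\}$ *sources*. We shall arrange that every $\lambda_j>0$.

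The *relaxed network* lives on $\mathcal S=\mathbb Z_+^F\times\mathbb Z^B$. It jumps from $y$ to $y-e_i+e_j$ at rate $\mu_ip_{ij}$, unless $i\in F$ and $y_i=0$. Write $P_s$ for its transition function.

Set $\rho_i=1$ at sources, and solve $\rho_j\mu_j=\sum_{i\ge0}\rho_i\mu_ip_{ij}$ for $j\in F$. Put
$$\phi_{ij}=\rho_i\mu_ip_{ij},\quad \gamma_j=\sum_i\phi_{ij},\quad v_j=\gamma_j-\rho_j\mu_j,\quad a_j=-\log\rho_j,\quad \pi(y)=e^{-a\cdot y}.$$
Thus $v=0$ on $F$ and $a=0$ on $B$.

The *reversed network* is the relaxed network with rates $\mu_j^*=\gamma_j/\rho_j$ and routing $p^*_{ji}=\phi_{ij}/\gamma_j$. We have $\mu_j^*=\mu_j$ on $F$, and the total source rate is unchanged. The two networks therefore have the same total jump rate in each state. Also, the $\pi$-weighted rate of the jump $y+e_i\to y+e_j$ is $\pi(y)\phi_{ij}$, as is that of the opposite jump in the reversed network. Hence, as in Kelly [17], for paths $\omega$ from $y$ to $y'$ with reversal $\omega^*$,
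$$\pi(y)P_y(d\omega)=\pi(y')P^*_{y'}(d\omega^*).\tag{2.1}$$
In particular, the possibly infinite measure $\pi$ is invariant.

The matrix $\mathbf p^*_{FF}$ is diagonally similar to $\mathbf p_{FF}^{\top}$. Each entry of a Green matrix is at most the diagonal entry of its column. So A2 holds for $\mathbf p^*_{FF}$ as well.

**Coarse networks.** For an integer $M\ge1$, the *coarse network* has the same routing and rates $\rho_i^{1-M}\mu_i/M^2$. One coarse customer stands for $M$ original customers. Its loads are $\rho_i^M$, its flows are $\phi_{ij}/M^2$, and its invariant measure is $q\mapsto\pi(Mq)$. Its reversal has routing $\mathbf p^*$ and rates $\gamma_ie^{Ma_i}/M^2$, and Eq. (2.1) applies to it.

**Cells.** A *cell* of side $\ell$ is a cube $C=\prod_j[c_j,c_j+\ell)\subset\mathcal S$ with $c_j\in\ell\mathbb Z$. A *thin cell* is obtained from a cell by fixing its $F$-coordinates. Let $\pi_C$ be $\pi$ conditioned on $C$. Its coordinates are independent truncated geometric variables.

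We start from $\pi_C$, with side somewhat below $\sqrt T$, and advance time by $T$. Usually we obtain a larger cell $C'$, given which the state has law $\pi_{C'}$, and we can then double $T$. Occasionally we obtain instead a single state at an intermediate time, from which we start again. Both outcomes are generated from the coarse network. Equation (2.1) is what allows the exceptional states to be generated without simulating the path that leads to them.

**Conventions.** Let $L$ be $C_0$ times the expression in parentheses in Theorem 1, rounded up, and let $K=L^{c_0}$. Here $c_0$ and $C_0$ are large absolute integers. In particular, $d,\kappa,t,|x|\le e^{L/10}$.

- $\tilde O(z)$ denotes a quantity bounded in absolute value by $L^cz$, where $c$ is absolute and *does not depend on $c_0$*.
- *Polynomial* means at most $L^{O(1)}$, and *negligible* means at most $L^{O(1)}e^{-L}$. These exponents may depend on $c_0$.
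- A statement holds *with overwhelming probability* (w.o.p.) if, for any prescribed $c$, enlarging the hidden exponents makes its failure probability at most $\exp(-L^c)$. *Overwhelmingly small* has the corresponding meaning.

The hidden exponents are fixed first, then $c_0$, and then $C_0$. Raising each $\lambda_i$ to at least $e^{-2L}$ changes the law of $X(t)$ negligibly, and we do so. Then $|a_i|=O(L)$ for every choice of $F$.

## 3. PRELIMINARY ESTIMATES

Until Proposition 2, we fix $F$ and a time $T$ with $K^{14}\le T\le t$. We assume that no station of $F$ is appreciably overloaded on this time scale:

**A3.** $a_i\ge-A/\sqrt T$ for $i\in F$, where $A=\tilde O(1)$.

Set
$$\ell=\lceil\sqrt T/K\rceil,\qquad \delta=T/K^4,\qquad M=\lfloor\sqrt T/K^6\rfloor,\qquad\text{so that}\quad MT\le\delta^{3/2}.\tag{3.1}$$
In Sections 3 and 4, we also allow $M=1$.

We first record a likelihood ratio bound (see Brémaud [6] for the change of measure). Suppose that $\Lambda$ changes jump intensities $\nu'_e$ into $\nu_e=r_e\nu'_e$ on $[0,T]$, and that $\int_0^T\sum_e\nu_e'(r_e-1)^2du\le\theta$ surely. If $|b|\ge1$ and $|b(r_e-1)|\le1/2$, then
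$$E'\Lambda^b\le e^{O(b^2\theta)}.\tag{3.2}$$
Indeed, $\Lambda^b$ is a mean-one martingale times $\exp\int\sum_e\nu_e'\,(r_e^b-1-b(r_e-1))\,du$.

Define the *energy* of a state by
$$\mathcal E(y)=\sum_{i\in F}|a_i|y_i+e^{-L}|y|.$$
Call $y$ *moderate* if $\mathcal E(y)=\tilde O(1)$. For any fixed hidden exponent, there are at most $e^{2dL}$ moderate states.

**Lemma 1.** *Let $Z$ be the coarse network or its reversal, started at $q$ with $Mq$ moderate.*

*(a) For fixed $s\le T$, w.o.p. $\mathcal E(MZ(s))\le\mathcal E(Mq)+\tilde O(1)$. The increment does not depend on the bound assumed for $\mathcal E(Mq)$.*

*(b) W.o.p., $|a_i|M(Z_i(s)-1)^+=\tilde O(1)$ for all $i\in F$ and $s\le T$. If $M=1$, all states visited are moderate.*

*(c) If a cell or thin cell $C$ of side at most $\ell$ contains a state of energy $h$, then $\pi_C$ gives mass at most $e^{-L}$ to energies above $h+O(dL)$.*

*Proof.* Only jumps from sources can increase $|Z|$, and their total rate is at most $2d\kappa/M^2$. So w.o.p. $M|Z|$ increases by at most $e^L$, and $Z$ stays in a set of $e^{O(dL)}$ states.

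Multiply the rate of each station with $a_i<0$ by $e^{2M|a_i|}$. The flows are unchanged, and the modified network has invariant measure $\pi'(z)=\exp(-M\sum_F|a_i|z_i)$. It is at $z$ at time $s$ with probability at most $\pi'(z)/\pi'(q)$. Its expected number of jumps $z+e_i\to z+e_j$ is $\tilde O(T)\pi'(z)/\pi'(q)$. Summing over those $z$ in our set for which $\pi'(z)/\pi'(q)$ is overwhelmingly small proves (a) and (b) for the modified network. By Eq. (3.2), the likelihood ratio of the original network has second moment $e^{O(d\kappa A^2)}$. The Cauchy–Schwarz inequality transfers both conclusions.

For (c), let $y_0\in C$ have energy $h$. Since $\ell|a_i|\le1$ when $a_i<0$, each $y\in C$ satisfies $\mathcal E(y)\le h+a\cdot(y-y_0)+O(d)$. Now use $\pi_C(y)\le e^{-a\cdot(y-y_0)}$ and the fact that $C$ has at most $e^{dL}$ points. ∎

A relaxed network can be driven by independent *clocks* and *stacks*. Node $i$ has a Poisson clock $S_i$ of rate $\mu_i$ and an i.i.d. stack of destinations. A ring at an empty station of $F$ is *wasted*. Every other ring moves a customer to the next destination in the stack.

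Let $R_{ij}(n)$ count the entries $j$ among the first $n$ in stack $i$, and put $\bar R_{ij}(n)=R_{ij}(n)-p_{ij}n$. Starting from $y$, after $n_i$ departures from each node $i$, the state is
$$Q_j(n)=y_j+\sum_iR_{ij}(n_i)-n_j .$$
Chernoff and union bounds show that w.o.p.
$$\begin{aligned}S_i(u')-S_i(u)&=\mu_i(u'-u)+\tilde O\big(\sqrt{1+\mu_i(u'-u)}\big),&&u\le u'\le2t,\\ |\bar R_{ij}(n')-\bar R_{ij}(n)|&\le\big(\tilde O(1)+\log(1+n')\big)\sqrt{n'-n},&&n\le n'<\infty.\end{aligned}\tag{3.3}$$
The same bounds hold for any stack, and for any Poisson process over a range in which its mean is $e^{O(L)}$.

The next lemma is an approximate form of the Lipschitz property of the Harrison–Reiman reflection map (see [8]). Let $\Gamma=\mathrm{Id}-\mathbf p^\top$, using either the forward or the reversed routing among stations. Let $\|\cdot\|$ be the supremum over coordinates and times.

**Lemma 2.** *Let $Z=\xi+\Gamma I$ and $Z'=\xi'+\Gamma I'$ be bounded paths on a common time set, with $I=I'=0$ on $B$. Suppose that each $i\in F$ satisfies one of the following:*

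1. *$|Z_i-Z_i'|\le\theta$ at all times;*
2. *$Z_i\ge0$, $I_i$ is nonnegative and nondecreasing, and each positive value of $I_i$ is first attained when $Z_i\le\theta$; and the same holds for $(Z_i',I_i')$.*

*Then $\|I-I'\|+\|Z-Z'\|=\tilde O(\theta+\|\xi-\xi'\|)$.*

*Proof.* Put $g_i=\sup(I_i-I_i')^+$. In either case, it suffices to bound $I_i-I_i'$ at times when $Z_i-Z_i'\le\theta$. Thus $g_i\le\theta+\|\xi-\xi'\|+\sum_{j\in F}p_{ji}g_j$. Apply A2, and then exchange the two paths. ∎

## 4. ENLARGING A CELL VIA COUPLING

Our goal here is to discard a small fraction of the coarse paths so that the endpoints of the remaining paths are distributed as $\pi$ within each cell. The tool is a coupling that hurries extra customers through the network.

**Lemma 3.** *Let $Z$ be the coarse network and $F'=\{1,\dots,d\}$, or let $Z$ be its reversal and $F'=F$. Let $k\in\mathbb Z_+^d$ be supported on $F'$, with $|k|=\tilde O(\ell/M)$. From a path of $Z$ on $[0,T]$, we can generate a path $Z'$ and a weight $\Lambda$ with $E\Lambda^2\le2$. Under this weight, $Z'$ has the law of the same network started at $Z(0)+k$. Moreover, w.o.p.,*
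$$|\log\Lambda|=\tilde O(1/K),\quad Z'(T)=Z(T)\text{ on }F',\quad Z'(T)-Z(T)=\Delta(k)+\tilde O(\sqrt{|k|}).\tag{4.1}$$
*Here $\Delta(k)\in\mathbb Z_+^d$ is deterministic, vanishes on $F'$, and has $|\Delta(k)|\le|k|$.*

*Proof.* Add $k$ customers with independent routes, and freeze each when it leaves $F'$. Each moves at an individual rate $\zeta$. In addition, when $i\in F$ and $Z_i=0$, the server at $i$ works on the lowest-numbered extra customer there. Let $Z'$ count all customers.

Route lengths are $\tilde O(1)$ w.o.p., by A2 and the Markov property. Hence, for a suitable $\zeta=\tilde O(1/T)$, all the extra customers leave $F'$ by time $T$ w.o.p. Their exit nodes are independent. Let $\Delta(k)$ be the integer part of the mean exit counts, found by solving a linear system. Hoeffding's inequality gives the last part of Eq. (4.1).

The process $Z'$ has the network's intensities, except that the service rate at $i\in F'$ is raised by $\zeta(Z_i'-Z_i)$. Let $\Lambda$ be the likelihood ratio that removes this increase. By A3, the service rates in $F'$ are at least $1/(2M^2)$. The relative changes are therefore $\tilde O(\ell M/T)=\tilde O(K^{-7})$, and Eq. (3.2) applies with
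$$\theta=2TM^2\zeta^2|k|^2=\tilde O(K^{-2}).$$
Taking $b=2$ bounds $E\Lambda^2$. Taking $b=\pm K$ and using Markov's inequality bounds $|\log\Lambda|$. ∎

After multiplication by $M$, the coarse network has drift $v/M$ in the $B$-coordinates, whereas the original has drift $v$. We correct for this by representing a state at time $s$ as
$$y=Mq+r+\lfloor(1-1/M)vs\rfloor,\qquad r\in\{0,\dots,M-1\}^d.\tag{4.2}$$
This determines $q=q_s(y)$ and $r$. We have $\pi(y)=\pi(Mq)\pi(r)$ and $\mathcal E(Mq)\le\mathcal E(y)+1$.

**Lemma 4.** *Partition $\mathcal S$ into cells, or into thin cells, of side $\ell$. Let $h_1=\tilde O(1)$, and let $\mathcal G$ be a set of coarse states with $\sum_{z\in\mathcal G}\pi(Mz)\le e^{\tilde O(1)}$. For $y$ with $\mathcal E(y)\le h_1$, run the reversed coarse network from $q_T(y)$ for time $T$, ending at $z$. From this path we can generate $V\in[0,1]$ and $z'$ such that:*

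*(a) $z'=z$ on $F$ and $|z'-z|=\tilde O(\sqrt{\ell/M})$, with $z'=z$ in the case of thin cells;*

*(b) w.o.p., either $z\notin\mathcal G$ or $V\ge1-\tilde O(1/K)$;*

*(c) up to an overwhelmingly small error, $E[V1_{\mathcal G}(z')]$ depends only on the cell of $y$.*

*Proof.* Write $q=q_T(y)$. Associate with the cell $C'$ of $y$ a coarse state $q^\circ$, as follows. For $i\in F$, $q_i^\circ$ is the largest value of $q_T(y')_i$ over $y'\in C'$ with $|a_i|y_i'\le h_1$. For $i\in B$, it is the smallest value over $C'$, minus $d\lceil\ell/M\rceil$. Put
$$k_1=(q^\circ-q)_F,\qquad\Delta=\Delta(k_1),\qquad k_2=(q-q^\circ)_B-\Delta,\qquad q'=q+k_1.$$
Both $k_1$ and $k_2$ are nonnegative, have size $\tilde O(\ell/M)$, and are determined by $y$. For thin cells, $k_1=0$. Also $\pi(Mq')=\pi(Mq^\circ)\ge e^{-dh_1}$.

Apply Lemma 3 with $k_1$ to the reversed path. This gives a weight $\Lambda_1$ and a path from $q'$ to some $z_1$. Read that path forward and apply Lemma 3 with $k_2$, obtaining $\Lambda_2$. Let $\Omega_1,\Omega_2$ be the two events in Eq. (4.1). Set
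$$V=(1-\beta)\Lambda_1\Lambda_21_{\Omega_1\cap\Omega_2},$$
where $\beta=\tilde O(1/K)$ is chosen so that $V\le1$. Set $z'=z_1-\Delta$ on $\Omega_1$, and $z'=z$ otherwise. This gives (a).

By the change of measure $\Lambda_1$ and Eq. (2.1),
$$E[\Lambda_1\Lambda_21_{\Omega_2}1_{\mathcal G}(z_1-\Delta)]=\sum_{w\in\mathcal G}\frac{\pi(Mw)}{\pi(Mq^\circ)}\,E_{w+\Delta}[\Lambda_2;\Omega_2,\ Z(T)=q'],$$
where $Z$ is now the forward coarse network. On $\Omega_2$ we have $Z(T)=Z'(T)$. So, up to an overwhelmingly small error, the last expectation is the transition probability from $w+\Delta+k_2$ to $q'$. By translation in the $B$-coordinates, this equals the transition probability from $w$ to $q^\circ$.

The coefficients sum to at most $e^{\tilde O(1)}$, so the total error is overwhelmingly small. Inserting $1_{\Omega_1}$ costs at most $2E[\Lambda_1;\Omega_1^c]$, which is also overwhelmingly small. This proves (c).

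On $\Omega_1\cap\{z\in\mathcal G\}$, we have $\Lambda_1\ge1/2$, and $z_1$ lies in one of $e^{O(dL)}$ translates of $\mathcal G$ in the $B$-coordinates. The same calculation, with $1_{\Omega_2^c}$ in place of $\Lambda_21_{\Omega_2}$, therefore proves (b). ∎

## 5. BRACKETING THE REVERSED NETWORK

We next construct an inexpensive test of whether the reversed network will end in a given cell. In this section, $S_i$, $R_{ij}$, and $Q$ refer to the reversed network started at a moderate state $y$.

Call $i\in F$ *fast* if $a_i>\delta^{-1/2}$, and *slow* otherwise. At a fast station, $y_i=\tilde O(\sqrt\delta)$. At every other node, $|a_i|\le\delta^{-1/2}$ and $\mu_i^*=\gamma_i+\tilde O(\delta^{-1/2})$. All $\gamma_i$ are $\tilde O(1)$, and slow stations have $\gamma_i\ge1/2$. We shall also use $\sum_i\gamma_ip^*_{ij}=\gamma_j-v_j$.

A *scheme* has an integer margin $\sigma\ge0$ and review times $0=u_0\le u_1<u_2<\cdots$. Put $\sigma_i=\sigma$ at slow stations and $\sigma_i=0$ at fast ones. Starting with $n^0=0$, let $n^l$ be the greatest $n\in\mathbb Z_+^{d+1}$ satisfying
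$$n_i\le n_i^{l-1}+S_i(u_l)-S_i(u_{l-1})\quad(i\text{ not fast}),\qquad Q_i(n)\ge\sigma_i\quad(i\in F).\tag{5.1}$$
We call the upper bounds on $n_i$ *caps*. The feasible set is closed under coordinatewise maxima, so it has a greatest element whenever it is finite and nonempty. This element increases with the caps.

Raising $n_i$ by one lowers $Q_i$ by one and lowers no other coordinate of $Q$. Hence sources attain their caps, and
$$Q_i(n^l)=\sigma_i\quad\text{if $i$ is fast, or is slow and below its cap.}\tag{5.2}$$

Let $m=K^4=T/\delta$. For $0\le k<m$ and $s\in[k\delta,(k+1)\delta]$, we use two schemes.

- The *upper scheme* has margin $0$ and reviews at $s-k\delta,\ s-(k-1)\delta,\dots,s+\delta$. Its final vector is $n^+$.
- The *lower scheme* has a margin $\sigma$, chosen in Lemma 5, and omits the first of these reviews. Its final vector is $n^-$.

Define
$$z_j^\pm=y_j+\sum_iR_{ij}(n_i^\pm)-n_j^\mp+v_j\delta .$$

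Fix a cell $C=\prod_j[c_j,c_j+\ell_C)$. Let $\operatorname{dep}(z^-,z^+)$ be the least of the numbers $z_j^--c_j$ and $c_j+\ell_C-z_j^+$, omitting the former when $j\in F$ and $c_j=0$. Write $\operatorname{dep}(z)=\operatorname{dep}(z,z)$. With $\eta\ge\sqrt\delta$ chosen in Lemma 6, our test is
$$J_k(s,y)=\min\Big\{1,\ \big(\operatorname{dep}(z^-,z^+)/\eta-2\big)^+\Big\}.$$
It increases with $n^-$ and decreases with $n^+$. For slow $i$, let $J_k^i(s,y)$ be the same quantity when the first cap of $i$ is raised by one in both schemes. We set a test to zero if its computation fails or exceeds the polynomial bound below.

**Lemma 5.** *There is a margin $\sigma=\tilde O(\sqrt\delta)$ such that, whenever Eq. (3.3) holds:*

*(a) the schemes exist and can be computed with polynomially many operations and queries to $S_i$ and $R_{ij}$;*

*(b) $J_{k-1}(k\delta,y)\ge J_k(k\delta,y)$ for $1\le k<m$;*

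*(c) if $i$ is slow and $y_i=0$, then $0\le J_k(s,y)-J_k^i(s,y)\le\tilde O(1/\eta)$.*

*Proof.* We start with an a priori bound. Let $\delta\le u\le2T$ and $0\le\theta=\tilde O(u)$. Suppose that $n_i\le\gamma_iu+\theta$ at nodes that are not fast, and that $Q_j(n)\ge0$ at fast stations. For fast $j$, the vector $g=(n-\gamma u)^+$ satisfies
$$g_j\le\sum_ip^*_{ij}g_i+\tilde O\big(\sqrt\delta+\sqrt{|n|}\log(2+|n|)\big).$$
Assumption A2 gives first $|n|=\tilde O(u)$, and then
$$n_j\le\gamma_ju+\tilde O(\theta+\sqrt u)\quad\text{for all }j.\tag{5.3}$$
The hidden exponent does not depend on $\sigma$. In particular, all feasible vectors are $\tilde O(T)$.

(a) The vector $n^{l-1}$ is feasible at review $l$, except possibly at the first review $u_1\in[\delta,2\delta]$ of the lower scheme. For that review, let $w=(\mathrm{Id}-\mathbf p^{*\top}_{FF})^{-1}\mathbf 1$, so that $1\le w_i\le d\kappa$. Take $n_i=S_i(u_1)$ at sources and $n_i=\lfloor\gamma_iu_1-2\sigma w_i\rfloor^+$ on $F$.

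For sufficiently large $\sigma=\tilde O(\sqrt\delta)$, the caps hold. If $i\in F$ and $n_i>0$, then $Q_i(n)\ge2\sigma-\tilde O(\sqrt\delta)\ge\sigma$. If $n_i=0$, then $Q_i(n)\ge0$, and $i$ is fast because $2\sigma w_i\le\delta/4$. So this vector is feasible.

To compute $n^l$, start from the caps and, at fast stations, from the a priori bound. Repeatedly replace every $n_i$, $i\in F$, by $n_i-(\sigma_i-Q_i(n))^+$. The iterates decrease and stay above $n^l$. By Eq. (5.2), the excess $g=n-n^l$ is replaced by a vector satisfying
$$g_i^{\rm new}\le\sum_{j\in F}p^*_{ji}g_j+\tilde O(\sqrt{|g|}).$$
Thus $\max_ig_i/w_i$ contracts by the factor $1-1/(2d\kappa)$ until it is $\tilde O(1)$. After that, $|g|$ falls by at least one per iteration until it vanishes.

(b) At $s=k\delta$, each scheme defining $J_k$ has one more initial review than its counterpart for $J_{k-1}$. In the upper scheme, this review is at time zero and leaves the later caps unchanged. In the lower scheme, it can only reduce the later caps.

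(c) Consider a vector feasible at the first review of the lower scheme, with the raised cap. Since $y_i=0$, Eq. (5.3) gives
$$n_i\le\sum_jR_{ji}(n_j)-\sigma\le\gamma_iu_1+\tilde O(\sqrt\delta)-\sigma\le S_i(u_1)$$
for sufficiently large $\sigma$. Raising the cap therefore leaves $n^-$ unchanged. It can only increase $n^+$, so $J_k^i\le J_k$.

Now compare the two upper schemes $n,n'$ by Lemma 2, at their review times. Take $Z=Q(n)$, with $I_j=-n_j$ at fast stations and $I_j=S_j-n_j$ elsewhere. Treat the raised cap as an extra ring. By Eq. (5.2), we may take $\theta=0$. The paths $\xi,\xi'$ differ by $\tilde O(1+\|n-n'\|^{1/2})$. Hence $\|n-n'\|=\tilde O(1)$, which proves the upper bound. ∎

We now couple the inputs of these schemes to a coarse path.

**Lemma 6.** *Run the reversed coarse network from $q=q_s(y)$ for time $s$, ending at $z$. From this path we can generate the clocks and stacks used by the schemes, with their correct unconditional joint law. W.o.p., each query has polynomial cost, and $\|z^\pm-Mz\|\le\eta$ for a suitable $\eta=\tilde O(\sqrt\delta)$. Consequently, w.o.p.,*
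$$1\{\operatorname{dep}(Mz)\ge4\eta\}\le J_k(s,y)\le1\{\operatorname{dep}(Mz)\ge\eta\}.\tag{5.4}$$

*Proof.* Hats denote coarse quantities. For a unit Poisson process $N$, put $\bar N(u)=N(u)-u$.

*Step 1: Poisson processes.* We use the quantile inequality of Komlós, Major, and Tusnády [18] (see also [19]). Let $\Pi$ be Poisson with integer mean $b\ge1$, quantile-coupled to a standard normal $W$. Then, for an absolute constant $C_1$,
$$|\Pi-b-\sqrt b\,W|\le C_1\big(1+(\Pi-b)^2/b\big)\quad\text{whenever }|\Pi-b|\le b/C_1 .$$

Given a unit Poisson process $\hat N$, take $b=\lceil\delta/M^2\rceil\ge K^8$. Generate the increments of $N$ over blocks of length $M^2b$ by quantile coupling with those of $\hat N$ over blocks of length $b$. Place the points uniformly within each block. Then $N$ is a unit Poisson process.

After centering and scaling, each block contributes an error $\tilde O(M)$ w.o.p. There are $\tilde O(T/\delta)$ relevant blocks. By Eqs. (3.1) and (3.3),
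$$\bar N(u)-M\bar{\hat N}(u/M^2)=\tilde O(\sqrt\delta)\quad\text{for }u=\tilde O(T).\tag{5.5}$$
Only the block totals are generated in advance. Other values of $N$ are generated when needed, by binomial sampling between the nearest known values.

*Step 2: Inputs.* Recover the coarse stacks from the destinations on the path, and extend them independently. Recover the coarse clocks at nodes that are not fast by adding independent rings during idle periods and after time $s$. Attach each stack, as marks, to an independent unit Poisson process. Stack $i$ then lists the order of the points of independent processes $\hat N_{ij}(p^*_{ij}\,\cdot)$.

Apply Step 1 independently to all the underlying unit processes, and form the clocks $S_i$ and stacks $R_{ij}$ from the results. A query $R_{ij}(n)$ is answered by bisection, in $\tilde O(1)$ steps w.o.p.

If $\tau_n$ is the $n$th point for stack $i$, then
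$$\bar R_{ij}(n)=\bar N_{ij}(p^*_{ij}\tau_n)-p^*_{ij}\sum_l\bar N_{il}(p^*_{il}\tau_n),$$
and similarly for the coarse stack. For $n,M^2\hat n=\tilde O(T)$, we have $\tau_n=n+\tilde O(\sqrt T)$ and $M^2\hat\tau_{\hat n}=M^2\hat n+\tilde O(M\sqrt T)$. Since $M\sqrt T\le\delta$, Eq. (5.5) yields
$$\bar R_{ij}(n)-M\bar{\hat R}_{ij}(\hat n)=\tilde O(\sqrt\delta)\quad\text{if also }n-M^2\hat n=\tilde O(\delta).\tag{5.6}$$

At nodes that are not fast, put $\Sigma_i(u)=S_i(u)-\gamma_iu$ and $\hat\Sigma_i(u)=M\hat S_i(u)-\gamma_iu/M$. Set both to zero at fast stations. In the former case,
$$\begin{aligned}\Sigma_i(u)&=\gamma_iu(e^{a_i}-1)+\bar N_i(\gamma_ie^{a_i}u),\\ \hat\Sigma_i(u)&=\gamma_iu(e^{Ma_i}-1)/M+M\bar{\hat N}_i(\gamma_ie^{Ma_i}u/M^2).\end{aligned}$$
The drifts differ by $\tilde O(TM/\delta)=\tilde O(\sqrt\delta)$. The rescaled arguments differ by $\tilde O(TM/\sqrt\delta)=\tilde O(\delta)$. Hence $\|\Sigma-\hat\Sigma\|=\tilde O(\sqrt\delta)$. Both paths are $\tilde O(T/\sqrt\delta)$, and both vary by $\tilde O(\sqrt\delta)$ over intervals of length $2\delta$.

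*Step 3: Queue lengths.* At a review $u=u_l$ of either scheme, put $I_i=\gamma_iu+\Sigma_i(u)-n_i^l$ and $Z=Q(n^l)+vu$. Then $Z=\xi+\Gamma I$, where
$$\xi_j=y_j+\sum_i\bar R_{ij}(n_i^l)+\sum_ip^*_{ij}\Sigma_i(u)-\Sigma_j(u).$$
Hold these values constant between reviews, beginning with $l=0$.

Let $\hat X$ be the coarse path and $\hat D$ its departure counts. Put
$$\hat I_i=\gamma_iu/M+\hat\Sigma_i-M\hat D_i,\qquad\hat Z=y-Mq+M\hat X+vu/M .$$
Then $\hat Z=\hat\xi+\Gamma\hat I$, where $\hat\xi$ is defined like $\xi$, using $M\bar{\hat R}_{ij}(\hat D_i)$ and $\hat\Sigma$. Hold these values constant on $[s,s+\delta]$.

By Eq. (5.2) and Lemma 1(b), Lemma 2 applies with $\theta=\tilde O(\sqrt\delta)$. Fast stations satisfy its first alternative, and slow stations its second. It also applies to the comparison of either path with the constant path $Z'=\xi'=y$, $I'=0$.

We know that $n^l=\tilde O(T)$, and the argument for Eq. (5.3) also gives $\hat D=\tilde O(T/M^2)$. So the stack terms are $\tilde O(\sqrt T)$. Comparison with the constant path gives $I,\hat I=\tilde O(T/\sqrt\delta)$. By Eq. (3.1), both $n_i^l$ and $M^2\hat D_i$ then equal $\gamma_iu+\tilde O(\delta)$.

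Equation (5.6) now gives $\|\xi-\hat\xi\|=\tilde O(\sqrt\delta)$, and Lemma 2 gives the same bound for $I-\hat I$ and $Z-\hat Z$. At time $s+\delta$, using Eq. (4.2), this says that
$$n^+-n^-=\tilde O(\sqrt\delta),\qquad Q(n^\pm)+v\delta=Mz+\tilde O(\sqrt\delta).$$
The bounds on $z^\pm$ follow, and they imply Eq. (5.4). ∎

## 6. REMOVING THE ERROR OF THE COARSE NETWORK

Suppose that $C$ contains a state of energy at most $h$, where $h\le h_0=\tilde O(1)$. A *stage* from $C$ is a procedure that either *succeeds* and returns a set $C'$, or *fails* and returns a pair $(s,y)$ with $s\le T$. Up to negligible errors, we require that:

1. its cost is polynomial and its failure probability is $\tilde O(1/K)$;
2. $y$, or some state of $C'$, has energy at most $h+A'$, where $A'=\tilde O(1)$ does not depend on $h_0$;
3. in total variation,
$$\pi_CP_T=E[\pi_{C'};\ \text{success}]+E[P_{T-s}(y,\cdot);\ \text{failure}].\tag{6.1}$$

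**Proposition 1.** *Under A3, a stage exists in each of the following cases:*

*(a) $C$ is a cell with side in $[\ell/2,\ell]$, and $C'$ is a cell of side $\ell$;*

*(b) $T<2K^{14}$, $C$ is a single state, and $C'$ is a thin cell of side $\ell$;*

*(c) $T<2K^{14}$, $C$ is a thin cell of side $\ell$, and $C'$ is a cell of side $\ell$.*

*Proof.* We first treat (a).

*Step 1: Proposals.* A proposal at time $s$ is generated as follows. Draw $y_0$ from $\pi_C$ and set $z=\lfloor y_0/M\rfloor$. Run the coarse network from $z$ for time $s$, ending at $q$. Draw $r$ from $\pi$ conditioned on $\{0,\dots,M-1\}^d$, and form $y$ by Eq. (4.2). Finally, apply the construction of Lemma 6 to the reversed path.

By Lemma 1(a) and (c), $\mathcal E(y)\le h+A'$ except with negligible probability, for a suitable $A'$ independent of $h_0$. We take $A'$ large enough to bound the increments in both parts of that lemma, and put $h_1=h_0+2A'$. As in Lemma 6, the coarse run has $\tilde O(T/M^2)$ jumps, which is polynomial.

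Let $\chi=1\{\operatorname{dep}(Mz)\ge\eta\}$. When $\chi=1$, the whole block $Mz+\{0,\dots,M-1\}^d$ lies in $C$, because $\eta\ge M$. Equation (2.1) for the coarse network therefore gives the exact identity
$$E[\chi\Phi;\ \text{the proposal is }y]=\frac{\pi(y)}{\pi(C)}\,E^*_{s,y}[\chi\Phi].\tag{6.2}$$
Here $\Phi$ is any nonnegative function of the path and the variables generated from it, and $E^*_{s,y}$ refers to the experiment of Lemma 6.

*Step 2: The procedure.* At $s=T$, generate $(V,z')$ by Lemma 4, with $\mathcal G=\{z:\operatorname{dep}(Mz)\ge5\eta\}$. This is permitted because $\pi(C)\le e^{h+O(dL)}$. Set $V=0$ if $\mathcal E(y)>h_1$. Note that $M|z'-z|=\tilde O(\sqrt{\ell M})\le\eta$.

We use the following types of weighted proposal. All tests are evaluated at $(s,y)$.

| Type | Time $s$ | Weight |
|---|---|---|
| Initial | $0$ | $1-J_0$ |
| Review $k$, $1\le k<m$ | $k\delta$ | $\chi\,(J_{k-1}-J_k)^+$ |
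| Idle $i$, $i$ slow | uniform on $[0,T]$ | $\chi\,T\mu_iP(r_i=0)\,1\{y_i=0\}\,(J_k-J_k^i)^+$ |
| Terminal | $T$ | $\chi\,(J_{m-1}-V1_{\mathcal G}(z'))^+$ |
| Success | $T$ | $V1_{\mathcal G}(z')$ |

For the initial type, $y$ is drawn directly from $\pi_C$, with independent inputs. For the idle type, $k=\lfloor s/\delta\rfloor$, $r$ is conditioned on $r_i=0$, and $J_k-J_k^i$ is truncated at the bound in Lemma 5(c).

A geometric law with ratio $e^{-a}$, truncated to $n$ points, has atoms at most $|a|+1/n$. So $P(r_i=0)\le2/M$ at slow stations, and every weight is at most some $\bar w=\tilde O(K^8)$.

Choose a type uniformly, generate its proposal, and accept it with probability equal to its weight divided by $\bar w$. Repeat until acceptance. For the success type, return only the cell $C'$ containing $y$. For any other type, return $(s,y)$.

*Step 3: A telescoping identity.* Fix $\bar y$ with $\mathcal E(\bar y)\le h_1$. Run the original-scale reversed network from $\bar y$, and let $Y(s)$ be its state after time $T-s$. Let $J_k(s)$ be $J_k(s,Y(s))$, computed from the parts of the clocks and stacks not yet used. W.o.p., all the states $Y(s)$ are moderate and all the remaining inputs satisfy Eq. (3.3). Lemma 5 then applies along the entire path.

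As $s$ decreases through $[k\delta,(k+1)\delta]$, the value $J_k(s)$ changes only at wasted rings of slow stations. To see this, count departures from the beginning of the reversed run. The review epochs and the function $Q$ are then fixed. The first cap of a node equals its number of rings up to that review, less the rings wasted so far.

In the absence of a wasted slow ring, the only change in Eq. (5.1) is thus that $n$ must dominate a larger vector of completed departures. The smaller feasible set is nonempty by Lemma 5(a), so its greatest element is the same. Hence $z^\pm$ are unchanged. At a wasted ring of a slow station $i$, the test changes from $J_k^i$ to $J_k$. Therefore
$$\begin{aligned}1_C(Y(0))={}&[1_C(Y(0))-J_0(0)]+\sum_{k=1}^{m-1}[J_{k-1}(k\delta)-J_k(k\delta)]\\&+\sum_{\text{wasted slow rings }(i,s)}[J_{\lfloor s/\delta\rfloor}(s)-J^i_{\lfloor s/\delta\rfloor}(s)]+J_{m-1}(T).\end{aligned}\tag{6.3}$$

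Take expectations. At each review time or ring, the remaining inputs are independent of the past. Wasted rings at $i$ occur at rate $\mu_i1\{Y_i=0\}$. The number of terms has second moment $e^{O(L)}$, so the exceptional event contributes an overwhelmingly small amount.

In each term, we may now generate the inputs by Lemma 6. By Lemma 5 and Eq. (5.4), the factors $\chi$, the positive parts, and the truncation in the table w.o.p. change nothing. Equation (5.4) also shows that w.o.p. $J_0(0,y)=0$ for $y\notin C$, and that $J_{m-1}(T,y)=1$ when $z'\in\mathcal G$.

For each type $\tau$, let $g_\tau(s,y)$ be its mean weight under $E^*_{s,y}$. For idle types, omit the factor $TP(r_i=0)$. For the initial type, include the factor $1_C(y)$. Let $\alpha_\tau$ be Lebesgue measure on $[0,T]$ for idle types, and the unit mass at the listed time otherwise. We have shown that, up to an overwhelmingly small error,
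$$P^*_T(\bar y,C)=\sum_\tau\int\alpha_\tau(ds)\sum_yP^*_{T-s}(\bar y,y)\,g_\tau(s,y).$$
Multiply by $\pi(\bar y)/\pi(C)$, and use Eqs. (2.1) and (6.2). The latter covers the success type because $z'\in\mathcal G$ implies $\chi=1$. Writing $w_\tau$ for the weight of a proposal $(s,y)$ of type $\tau$, we obtain
$$\pi_CP_T(\bar y)=\sum_\tau E\big[w_\tau\,P_{T-s}(y,\bar y)\big].\tag{6.4}$$

There are at most $e^{2dL}$ states $\bar y$ under consideration, and $\pi(\bar y)/\pi(C)\le e^{h_0+h_1}$ for each. So the total error is negligible. By Lemma 1 and the bound $\bar w$, both sides give negligible mass to energies above $h_1$. Thus Eq. (6.4) holds up to negligible total variation.

In particular, the mean weights sum to one, up to a negligible error. Polynomially many trials therefore suffice, and the accepted proposal has the weighted law appearing in Eq. (6.4).

*Step 4: The successful outcome.* By Eq. (6.2) and Lemma 4(c), the success measure on $\{\mathcal E\le h_1\}$ is, within each cell, a multiple of $\pi$, up to negligible total error. All but a negligible part of it lies in cells containing a state of energy at most $h+A'$. By Lemma 1(c), $\pi_{C'}(\mathcal E>h_1)$ is negligible for each such cell. Replacing the successful $y$ by a fresh draw from $\pi_{C'}$ therefore has a negligible effect. This turns Eq. (6.4) into Eq. (6.1).

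If $\operatorname{dep}(y_0)\ge7\eta$, then $z,z'\in\mathcal G$. By Lemma 4(b) and Eq. (6.2), the success weight is then $1-\tilde O(1/K)$ outside a negligible event. It remains to check that
$$\pi_C(\operatorname{dep}<7\eta)=\tilde O(\eta/\ell)=\tilde O(1/K).$$
If $j\in B$, or $a_j\le0$, or $c_j>0$, then $|a_j|=\tilde O(1/\ell)$. In the last case, this follows from $c_j\ge\ell/2$ and the energy bound. Such a coordinate has atoms $\tilde O(1/\ell)$. In every other coordinate, only the upper face counts toward the depth, and the probabilities decrease toward that face. The estimate follows, and (a) is proved.

*Step 5: Cases (b) and (c).* Take $M=1$. Draw $z$ from $\pi_C$ and simulate the relaxed network directly to time $T$, ending at $y$. The cost is polynomial. Apply Lemma 4 and succeed with probability $V1_{\mathcal G}(z')$. Otherwise return $(T,y)$.

In (b), take $\mathcal G=C$. In (c), obtain $\mathcal G$ from $C$ by removing layers of width $\tilde O(\sqrt\ell)$ at its faces in the $B$-coordinates. These layers have $\pi_C$-mass $\tilde O(\ell^{-1/2})\le1/K$. In both cases, Lemma 4(a) shows that $z'\in\mathcal G$ implies $z\in C$. By Eq. (2.1), the success measure is $\pi(y)E_y^*[V1_{\mathcal G}(z')]/\pi(C)$. The argument of Step 4 now applies. ∎

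Stages can be chained, with the time doubling at each step.

**Proposition 2.** *Let $T\le t$ satisfy A3, and let $y$ be moderate. Then $P_T(y,\cdot)$ can be sampled with negligible error at polynomial cost.*

*Proof.* If the remaining time is below $2K^{14}$, simulate directly. Otherwise write it as $2^jT_0$, with $j\ge1$ and $K^{14}\le T_0<2K^{14}$. An *attempt* runs stages of lengths
$$T_0,\ T_0,\ 2T_0,\ 4T_0,\ \dots,\ 2^{j-1}T_0,$$
using case (b), then case (c), and then case (a). Assumption A3 holds for all these shorter times.

If every stage succeeds, draw the output from $\pi_{C'}$ for the last cell. If a stage fails, start a new attempt from the time and state that it returns. By Eq. (6.1), each stage preserves the law of the final state, up to a negligible error.

An attempt has at most $L$ stages, so it fails with probability at most $L\cdot\tilde O(1/K)\le e^{-1}$. Thus $L$ attempts suffice, except with negligible probability. The energy requirement holds throughout with $h_0=\mathcal E(y)+L^2A'$. This choice is not circular, because $A'$ does not depend on $h_0$. ∎

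## 7. EXTENSION TO ARBITRARY LOADS AND INITIAL STATES

We return to the original process $X$. We shall cut $[0,t]$ into $O(dL)$ intervals, each of which is either very short or covered by Proposition 2 for a suitable $F$.

Let $I$ count the wasted rings, and put $b=\lambda-\Gamma\mu$. On the event of Eq. (3.3), whatever the initial state,
$$X(s+u)=X(s)+bu+\Gamma\big(I(s+u)-I(s)\big)+\tilde O(\sqrt{1+u}).\tag{7.1}$$

The fluid model started at $y$ is $\bar X(u)=y+bu+\Gamma\bar I(u)$, where $\bar I(u)$ is the least nonnegative vector making $\bar X(u)\ge0$ (see [8]). This linear complementarity problem can be solved through at most $d$ linear systems [7]. Minimality gives $\bar I_i\bar X_i=0$. It also shows that $\bar I$ is convex, since convex combinations of feasible vectors are feasible. As $\bar I(0)=0$, it is nondecreasing.

Apply Lemma 2 to Eq. (7.1). There is $H=\tilde O(1)$ such that the following holds with probability at least $1-e^{-L}$. For all $s$ and $1\le U\le t-s$, the fluid model started at $X(s)$ satisfies, coordinatewise,
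$$|I(s+u)-I(s)-\bar I(u)|\le H\sqrt U,\qquad|X(s+u)-\bar X(u)|\le H\sqrt U\qquad(u\le U).\tag{7.2}$$

Given a state $y$ and a time $T\ge1$, use the fluid model started at $y$ to define
$$B=\{i:\min(y_i,\bar X_i(T))>H\sqrt T\},\qquad F=\{1,\dots,d\}\setminus B.$$
For $i\in B$, $\bar I_i$ vanishes on $[0,T]$. So $\bar X_i$ is concave there and stays above $H\sqrt T$. By Eq. (7.2), the original and relaxed networks started at $y$ then agree on $[0,T]$, except with negligible probability.

Call $(y,T)$ *regular* if, for this $F$, Assumption A3 holds and $\mathcal E(y)\le A$. Regularity can be checked at polynomial cost.

**Lemma 7.** *There is $A=\tilde O(1)$ such that, on the event above, the following holds for every $T\ge1$ with $t/T$ an integer. For all but at most $3d+2$ of the windows $[kT,(k+1)T]\subset[0,t]$, the pair $(X(kT),T)$ is regular.*

*Proof.* Write $\iota_i[s,s']=(I_i(s')-I_i(s))/(s'-s)$. For $1\le U\le U'$, we claim that
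$$\iota_i[s,s+U]\le\iota_i[s,s+U']+\frac{21H}{\sqrt U},\qquad\iota_i[s-U',s]\le\iota_i[s-U,s]+\frac{21H}{\sqrt U}.\tag{7.3}$$
When $U'\le2U$, convexity of $\bar I$ and Eq. (7.2) give these inequalities with $6$ in place of $21$. The general case follows by summing over successive doublings.

Suppose that $\iota_i[s',s'+T]\ge\theta\ge45H/\sqrt T$, and let $s\ge s'+T$. Put $U=\max\{1,(45H/\theta)^2\}\le T$. Applying both parts of Eq. (7.3) to $[s',s]$ gives $\iota_i[s-U,s]\ge3H/\sqrt U$. The fluid model started at $X(s-U)$ therefore has $\bar I_i(U)>0$, and hence $\bar X_i(U)=0$. Thus
$$X_i(s)\le H\sqrt U\le\min\{H\sqrt T,\ H+45H^2/\theta\}\quad\text{for all }s\ge s'+T.\tag{7.4}$$

Let $k_i$ be the first window on which $\iota_i\ge45H/\sqrt T$, with $k_i=\infty$ if there is none. Exclude the first and last windows, and those within distance one of some $k_i$. This excludes at most $3d+2$ windows. Fix any other $k$, and consider the interval $[(k-1)T,(k+2)T]$.

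If $k_i<k-1$, then $X_i\le H\sqrt T$ on this interval, by Eq. (7.4). At every other station, $I_i$ increases by at most $135H\sqrt T$. Solve the rows of Eq. (7.1) belonging to the first group, using A2. It follows that $I$, and hence $X$, is within $\tilde O(\sqrt T)$ of an affine function on the interval.

Now define $B$ and $F$ from $(X(kT),T)$. For $i\in F$, we have $X_i\le2H\sqrt T$ at one endpoint of the middle window. Since $X_i$ is nonnegative and nearly affine on all three windows, it is $\tilde O(\sqrt T)$ throughout. For $i\in B$, no ring is wasted in the middle window.

The rows of Eq. (7.1) belonging to $F$ therefore give $\Gamma_{FF}\,\iota_F=-b_F+\tilde O(T^{-1/2})$ on the middle window. The traffic equations say that the vector $(\mu_i(1-\rho_i))_{i\in F}$ solves this system without the error term. Hence
$$\iota_i=\mu_i(1-\rho_i)+\tilde O(T^{-1/2}),\qquad i\in F.\tag{7.5}$$
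Since $I$ is nearly affine, this also holds on window $k-1$.

Because $\iota_i\ge0$, we get $a_i\ge1-\rho_i\ge-\tilde O(T^{-1/2})$, which is A3. If $1-\rho_i$ exceeds a sufficiently large bound of the form $\tilde O(T^{-1/2})$, apply Eq. (7.4) to window $k-1$ with $\theta=(1-\rho_i)/2$. Otherwise use $X_i(kT)=\tilde O(\sqrt T)$. In both cases, $|1-\rho_i|X_i(kT)=\tilde O(1)$.

Finally, $|a_i|=O(L)|1-\rho_i|$ because $\rho_i\ge e^{-O(L)}$, and $|X(kT)|\le e^L$. Therefore $\mathcal E(X(kT))=\tilde O(1)$. ∎

*Proof of Theorem 1.* Starting with $[0,t]$, advance the current state $y$ across an interval of length $T$ as follows.

1. If $T<1$, simulate directly.
2. Otherwise, if $(y,T)$ is regular, use Proposition 2.
3. Otherwise, bisect the interval and treat its halves in order.

Consider the ideal version of this recursion, in which step 2 uses the exact transition function of $X$. Each decision depends only on states already reached. By the Markov property, the ideal recursion can therefore be realized on a single path of $X$, and its output is $X(t)$.

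By Lemma 7, except with negligible probability, it makes at most $3d+2$ bisections at each of at most $L$ levels. It thus carries out steps 1 and 2 only $O(dL)$ times. Couple the actual and ideal recursions one step at a time. Outside an event of probability $L^{O(1)}e^{-L}$, they agree and the total cost is polynomial. Stop with an arbitrary output if that cost bound is exceeded.

The constants are chosen in the following order. First, $H$ and $A$ are fixed by this section. They determine $A'$, $h_0$, and $h_1$. These determine the failure probabilities needed in Proposition 1, and hence the exponents in $\sigma$, $\eta$, $\zeta$, and $\beta$. None of these exponents depends on $c_0$, which is chosen next. Finally, choose $C_0$ large enough for the preceding estimates and for $L^{O(1)}e^{-L}\le\epsilon$. ∎

We close by noting the limits of the result. The sampler is not exact, although each further digit of accuracy has only polynomial cost. The dependence on $\kappa$ is polynomial, so exponentially separated service rates remain expensive. Closed networks are not covered, since A2 fails for them.
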